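\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\KL}{KL}

\title{\textbf{Faithful Couplings Are Slower Than Mixing\\ on Every Family of Bounded Degree Expanders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a lower bound on the meeting time of faithful (bicausal) couplings that holds for every sparse reversible Markov chain.
For the lazy random walk on any connected graph with $n$ vertices and bounded degree, every faithful coupling of a stationary copy with a copy started at a fixed vertex needs $\Omega(\log n \cdot \log\log\log n)$ steps to meet, with probability tending to one.
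Expanders mix in $O(\log n)$ steps, so on every family of bounded degree expanders the ratio of the bicausal to the unconstrained transportation cost tends to infinity.
The same lower bound applies to coupling from the past.
We also give $4$-regular expanders on which a faithful coupling meets in expected time $O(\log n \cdot \log\log n)$, so the extra factor in the lower bound cannot be raised above $\log\log n$.
The proof conditions the coupling on success, lets it branch along a tree, and uses reversibility to compare the information that the leaves carry about the past and about the future.
\end{abstract}

\section{Introduction}

Let $P$ be an irreducible and aperiodic transition matrix on a finite set $S$, with stationary law $\pi$.
Let $(X_k, Y_k)_{k \ge 0}$ be a process on $S \times S$, and let $\calF_k$ be generated by the pairs up to time $k$.
The process is a \emph{bicausal}, or \emph{faithful}, coupling if for every $k$
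\begin{equation}\label{eqn:bicausal}
\PP (X_{k+1} \in \cdot \mid \calF_k) = P (X_k, \cdot),
\qquad
\PP (Y_{k+1} \in \cdot \mid \calF_k) = P (Y_k, \cdot).
\end{equation}
The joint transitions may depend on the time and on the whole past, so all Markovian couplings are included.
We write $T = \inf \{k \ge 0 : X_k = Y_k\}$ for the meeting time.
Replacing $Y_k$ by $X_k$ for $k > T$ preserves~\eqref{eqn:bicausal}, so we may always assume that the two copies stay together once they meet~\citep{rosenthal1997}.

Charge a pair of trajectories one unit for each time at which they differ.
For two copies started at $x$ and $y$, let $W (x,y)$ be the least expected charge over all couplings, and let $W_{bc} (x,y)$ be the least expected charge over the bicausal ones. Then
\[
W (x,y) = \sum_{k=0}^\infty \|P^k (x, \cdot) - P^k (y, \cdot)\|_{TV},
\qquad
W_{bc} (x,y) = \inf_{\text{bicausal}} \E [T].
\]
The first identity is a consequence of maximal coupling~\citep{griffeath1975,pitman1976,goldstein1979}, and it shows that $\|W\|_\infty$ has the order of the mixing time.
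\citet{moulos2020} identified $W_{bc}$ as the value of a Markov decision process, and characterized it by a Bellman equation.
We ask whether $\|W_{bc}\|_\infty$ can have the same order as $\|W\|_\infty$ when the chain is sparse and mixes quickly.

Gaps between the two kinds of couplings are known for particular chains.
\citet{kumar2001} constructed graphs on which the Jerrum--Sinclair chain mixes in polynomial time, while every Markovian coupling takes exponential time.
\citet{burdzy2000} gave chains for which no faithful coupling decays at the rate of the spectral gap.
Further examples are the hypercube~\citep{connor2008} and a walk on contingency tables~\citep{nestoridi2018}.
The closest general result that we know is due to~\citet{salez2022}: no family of bounded degree expanders admits one step couplings that never increase the expected graph distance.
\citet{munch2023} made this quantitative.
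These two results exclude one way of designing a coupling. They leave open whether some other faithful coupling, which may first drive the copies far apart, meets within a constant multiple of the mixing time.

We show that none does.
Suppose that $P$ is reversible, and that each row has at most $D$ nonzero entries, where $D \ge 2$. Put
\begin{equation}\label{eqn:tau}
m = \log \frac{1}{\max_x \pi (x)},
\qquad
\tau = \frac{m}{\log D}.
\end{equation}
All logarithms are natural.
In $k$ steps the chain can only reach a set of stationary mass at most $D^k e^{-m}$, so $\tau$ is the elementary counting bound for the mixing time.
In Section~\ref{sec:main} we prove that every bicausal coupling with $X_0 \sim \pi$ and $Y_0$ fixed satisfies, for every integer $K \ge 1$,
\[
\PP (T \le K \tau) \le \exp \left\{1 - \frac{\tau^{16^{-K}}}{2048 K^2}\right\}.
\]
In Section~\ref{sec:expanders} we deduce that $\|W_{bc}\|_\infty \ge (1/3 - o(1))\, \tau \log\log \tau$ as $\tau \to \infty$.
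On bounded degree expanders with $n$ vertices both $\tau$ and $\|W\|_\infty$ have order $\log n$, so $\|W_{bc}\|_\infty / \|W\|_\infty$ grows at least like $\log\log\log n$.
We also give expanders on which this ratio is $O (\log\log n)$.
We do not determine its smallest possible order between these two bounds.

\paragraph{Motivation}

A maximal coupling always certifies the mixing time, but its construction uses the laws $P^k (x, \cdot)$ that one is trying to estimate.
Most couplings that are used in practice are faithful, and $\|W_{bc}\|_\infty$ is the best that they can achieve.
It is therefore natural to ask which degrees of rapid mixing are within their reach.
Our answer is that the fastest possible one, mixing in $O (\tau)$ steps with $\tau \to \infty$, is out of reach for every reversible chain.
The bound resembles the coupon collector bounds of~\citet{aldous1989} for cover times and of~\citet{hayes2007} for Glauber dynamics.
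Here, however, there are no sites or coordinates to collect, and the delay comes from causality.

The proof borrows three ideas.
Conditioning on an event and paying for it in relative entropy follows~\citet{marton1996}, see also~\citet{tyagi2020}.
The information that the leaves of a tree carry about its root is the subject of the reconstruction problem~\citep{evans2000,mossel2001}.
Adjoining conditionally independent copies in order to obtain entropy inequalities is a device of~\citet{zhang1998}.

\section{Bicausal Couplings Along a Tree}\label{sec:trees}

We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy.
All probability spaces in this section and the next are finite.
We use Pinsker's inequality, the convexity of $\KL$, and the following two consequences of the chain rule~\citep{cover2006}.
First, if $A$ and $B$ are conditionally independent given $C$ under a law $\PP$, then under any law $\QQ$
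\begin{equation}\label{eqn:cond-ind}
I_\QQ (A ; B \mid C) \le \KL (\QQ \| \PP).
\end{equation}
Indeed, the relative entropy of the two laws of $(A,B,C)$ is the sum of $I_\QQ (A;B \mid C)$ and the relative entropies of $C$, of $A$ given $C$, and of $B$ given $C$.
Second, if $\calG_0 \subseteq \calG_1 \subseteq \cdots$ are $\sigma$-fields and $A_l$ is $\calG_{l+1}$-measurable, then
\begin{equation}\label{eqn:chain-rule}
\sum_l \E_\QQ \KL \big(\QQ (A_l \in \cdot \mid \calG_l) \,\big\|\, \PP (A_l \in \cdot \mid \calG_l)\big)
\le \KL (\QQ \| \PP).
\end{equation}

By a \emph{tree of height $t$} we mean a finite rooted tree $\tree$ all of whose leaves have depth $t$.
Let $R$ be the law of a process $Z_k = (X_k, Y_k)$, $0 \le k \le t$.
We attach labels $Z_v = (X_v, Y_v)$ to the vertices of $\tree$ one at a time, parents before children.
The label of the root has the law of $Z_0$.
Given all the labels drawn so far, a vertex of depth $k+1$ whose ancestors have labels $z_0, \ldots, z_k$ receives a label with law
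\[
R (Z_{k+1} \in \cdot \mid Z_0 = z_0, \ldots, Z_k = z_k).
\]
The resulting law $R^\tree$ does not depend on the order of the vertices.
Its restriction to a union $\tree'$ of paths from the root to leaves is $R^{\tree'}$.
In particular, the labels along each such path have law $R$.

\begin{lemma}\label{lem:tree}
Let $P$ be reversible, and let $\PP$ be the law up to time $t$ of a bicausal coupling with $X_0 \sim \pi$ and $Y_0$ fixed.
Suppose that $p = \PP (X_t = Y_t) > 0$, and let $\QQ = \PP (\,\cdot \mid X_t = Y_t)$.
Let $\tree$ be a tree of height $t$ with root $o$ and with $N$ leaves.
\begin{enumerate}
\item $\KL (\QQ^\tree \| \PP^\tree) \le N \log (1/p)$.
\item Under $\PP^\tree$, given $X_v$, the $X$-labels on the different components of $\tree \setminus \{v\}$ are independent.
If $u$ is the ancestor of $v$ at distance $s$, then the law of $X_u$ given the $X$-labels of $v$ and of its descendants is $P^s (X_v, \cdot)$.
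\item Under $\QQ^\tree$ we have $I \big(X_o ; (X_v)_{v \text{ a leaf}}\big) \le N \log (1/p)$.
\end{enumerate}
\begin{proof}
By the chain rule $\log (1/p) = \KL (\QQ \| \PP) = \sum_{k=0}^t e_k$, where $e_k \ge 0$ is the conditional relative entropy of $Z_k$ given $Z_0, \ldots, Z_{k-1}$.
In the same way $\KL (\QQ^\tree \| \PP^\tree) = \sum_v e_{\mathrm{depth} (v)}$.
There are at most $N$ vertices of each depth, which gives part 1.

By~\eqref{eqn:bicausal}, under $\PP^\tree$ the conditional law of a new label $X_v$, given all earlier labels, is $P (X_w, \cdot)$, where $w$ is the parent of $v$.
So $(X_v)$ is the stationary Markov chain indexed by $\tree$.
Part 2 is its Markov property, combined with reversibility.

In the same way, under $\PP^\tree$ and conditionally on $X_o$, the labels $(Y_v)$ form the Markov chain indexed by $\tree$ and started at $Y_0$.
Hence they are independent of $X_o$.
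By~\eqref{eqn:cond-ind} and part 1, their mutual information with $X_o$ under $\QQ^\tree$ is at most $N \log (1/p)$.
Under $\QQ^\tree$ we have $X_v = Y_v$ at every leaf, which gives part 3.
\end{proof}
\end{lemma}

We will apply Lemma~\ref{lem:tree} to the following trees.

\begin{example}\label{ex:combs}
Let $t$ and $b \ge 2$ be powers of two, and put
\[
J_i = b^{2^{i-1}}, \qquad i \ge 1,
\]
so that $J_1 = b$ and $J_{i+1} = J_i^2$.
When $J_i \le t$, let $s_i = t / J_i$ and $\Gamma_i = \{s_i, 2 s_i, \ldots, t - s_i\}$.
With $\Gamma_0 = \emptyset$, these grids increase with $i$.

Each tree $\tree_i$ has height $t$, and has a distinguished path $v_0, \ldots, v_t$ from the root to a leaf, which we call its \emph{spine}.
We write $\tree_i (k)$ for the subtree formed by $v_k$ and its descendants.
The tree $\tree_1$ is just a spine.
If $J_i \le t$, then $\tree_{i+1}$ is obtained from a new spine by attaching, for every $k \in \Gamma_i$, a copy of $\tree_i (k)$ whose root is identified with $v_k$.
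The numbers of leaves satisfy $N_1 = 1$ and $N_{i+1} \le 1 + (J_i - 1) N_i \le J_i N_i$. By induction
\begin{equation}\label{eqn:leaves}
N_i \le J_i / b.
\end{equation}
\end{example}

We also need a standard continuity estimate, in a form that does not depend on the size of the state space.

\begin{lemma}\label{lem:continuity}
Let $(A,B,C)$ and $(A',B',C')$ have laws at total variation distance at most $\delta$.
Suppose that in each triple the first variable has at most $M$ possible values once the third one is given. Then
\[
|I (A;B \mid C) - I (A';B' \mid C')| \le 2 \delta \log M + 2 \log 2.
\]
\begin{proof}
Couple the triples so that they differ with probability at most $\delta$, and let $E$ be the indicator that they agree. Then
\begin{align*}
H (A \mid C)
&\le \log 2 + H (A \mid C, E) \\
&\le \log 2 + \delta \log M + \PP (E = 1) H (A' \mid C', E = 1) \\
&\le \log 2 + \delta \log M + H (A' \mid C').
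\end{align*}
The same holds with $(B,C)$ in place of $C$, and with the two triples exchanged.
It remains to write $I (A;B \mid C) = H (A \mid C) - H (A \mid B,C)$.
\end{proof}
\end{lemma}

\section{Meeting Probabilities for Reversible Markov Chains via Branching}\label{sec:main}

Run the conditioned coupling along $\tree_i$, and walk on the spine from its end towards the root.
At first the leaves below us carry about $m$ units of information about the current label.
By Lemma~\ref{lem:tree}, at the root they carry almost none.
Information is lost along the edges and gained where a side tree is attached, so the total loss exceeds the total gain by about $m$.
Reversibility will show that the gain in $\tree_{i+1}$ is at least the loss in $\tree_i$, up to a small error.
The loss therefore grows linearly in $i$, while it can never exceed $\log D$ per edge.

\begin{theorem}\label{thm:main}
Let $P$ be reversible, with at most $D \ge 2$ nonzero entries in each row, and let $\tau$ be given by~\eqref{eqn:tau}.
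For every bicausal coupling with $X_0 \sim \pi$ and $Y_0$ fixed, and for every integer $K \ge 1$,
\begin{equation}\label{eqn:main}
\PP (T \le K \tau) \le \exp \left\{1 - \frac{\tau^{16^{-K}}}{2048 K^2}\right\}.
\end{equation}
\begin{proof}
We may assume that $\tau \ge 1$, that the left side is positive, and that the copies stay together after $T$.
Let $t$ be the smallest power of two with $t \ge K \tau$. Then
\begin{equation}\label{eqn:t}
t \log D < 2 K m.
\end{equation}
Let $p = \PP (X_t = Y_t) \ge \PP (T \le K \tau)$, let $a = 1 + \log (1/p)$, and let $\QQ$ be as in Lemma~\ref{lem:tree}.
Choose a power of two $b$ with
\[
1024 K^2 a \le b < 2048 K^2 a.
\]
It suffices to show that $b^{16^K} > \tau$, so we suppose that $b^{16^K} \le \tau$.
In Example~\ref{ex:combs} we then have $J_i^4 \le \tau$ for $i < 4K$, and hence
\begin{equation}\label{eqn:J}
J_i \le t
\quad \text{and} \quad
J_i^3 \le \tau / 2 \le m,
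\qquad \text{for } 1 \le i < 4K.
\end{equation}
In particular the trees $\tree_1, \ldots, \tree_{4K}$ are defined.

We write $I_i$ for mutual information under $\QQ^{\tree_i}$.
In each tree $X_k$ stands for $X_{v_k}$, and $\Lambda_k$ is the vector of $X$-labels of the leaves of $\tree_i (k)$.
If a side tree is attached at $v_k$, then $\Lambda_k'$ is the vector of $X$-labels of its leaves, and $\Lambda_k = (\Lambda_{k+1}, \Lambda_k')$.
For all other $k < t$ we have $\Lambda_k = \Lambda_{k+1}$.
Define the loss
\[
L_i = \sum_{k=1}^t \big[ I_i (X_k ; \Lambda_k) - I_i (X_{k-1} ; \Lambda_k) \big].
\]

\emph{Step 1: upper bounds on the loss.}
Given $X_{k-s}$, the label $X_k$ has at most $D^s$ possible values. Hence
\begin{equation}\label{eqn:block}
I_i (X_k ; \Lambda_k) - I_i (X_{k-s} ; \Lambda_k) \le I_i (X_k ; \Lambda_k \mid X_{k-s}) \le s \log D.
\end{equation}
Taking $s = 1$ and using~\eqref{eqn:t}, we get
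\begin{equation}\label{eqn:capacity}
L_i < 2 K m, \qquad \text{for } 1 \le i \le 4K.
\end{equation}
From now on fix $i < 4K$, and abbreviate $J = J_i$, $s = s_i$ and $\Gamma = \Gamma_i$.
The side trees of $\tree_i$ are attached at times in $\Gamma_{i-1} \subseteq \Gamma$.
So for $k \in \Gamma \cup \{t\}$ we have $\Lambda_l = \Lambda_k$ whenever $k - s < l \le k$, and the terms of $L_i$ in this block telescope.
By~\eqref{eqn:block},
\begin{equation}\label{eqn:loss}
L_i \le s \log D + \sum_{k \in \Gamma} I_i (X_k ; \Lambda_k \mid X_{k-s}).
\end{equation}

\emph{Step 2: lower bounds on the loss.}
For any $j \le 4K$, regrouping the terms of $L_j$ gives
\[
L_j = I_j (X_t ; \Lambda_t) - I_j (X_0 ; \Lambda_0)
+ \sum_{k \in \Gamma_{j-1}} I_j (X_k ; \Lambda_k' \mid \Lambda_{k+1}).
\]
Here $\Lambda_t = X_t$ and $\QQ (X_t = x) \le \pi (x) / p$, so $I_j (X_t ; \Lambda_t) \ge m - a$.
By part 3 of Lemma~\ref{lem:tree}, $I_j (X_0 ; \Lambda_0) \le N_j a$.
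Since $a \le b / 1024$ and $b \le m$, the case $j = 1$ gives
\begin{equation}\label{eqn:start}
L_1 \ge m - 2a \ge m/2.
\end{equation}

Now take $j = i+1$, and work under $\QQ^{\tree_{i+1}}$.
For $k \in \Gamma$ we have $\Lambda_{k+1} = \Lambda_{k+s}$, and since conditioning reduces entropy
\begin{align*}
I_{i+1} (X_k ; \Lambda_k' \mid \Lambda_{k+s})
&\ge H (\Lambda_k' \mid \Lambda_{k+s}, X_{k+s}) - H (\Lambda_k' \mid X_k) \\
&= I_{i+1} (X_k ; \Lambda_k' \mid X_{k+s})
- I_{i+1} (\Lambda_k' ; \Lambda_{k+s} \mid X_{k+s})
- I_{i+1} (\Lambda_k' ; X_{k+s} \mid X_k).
\end{align*}
By part 2 of Lemma~\ref{lem:tree}, the two subtracted informations would vanish under $\PP^{\tree_{i+1}}$.
By~\eqref{eqn:cond-ind} and part 1, each of them is at most $N_{i+1} a$.
As $|\Gamma| = J - 1$, we obtain
\begin{equation}\label{eqn:gain}
L_{i+1} \ge m - 2 J N_{i+1} a + \sum_{k \in \Gamma} I_{i+1} (X_k ; \Lambda_k' \mid X_{k+s}).
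\end{equation}

\emph{Step 3: exchanging the past and the future.}
We compare the sums in~\eqref{eqn:loss} and~\eqref{eqn:gain}.
Let $k \in \Gamma$.
The pair $(X_k, \Lambda_k)$ in $\tree_i$ and the pair $(X_k, \Lambda_k')$ in $\tree_{i+1}$ are read off from isomorphic trees, namely a path of length $k$ followed by $\tree_i (k)$.
So they have the same law $\nu_k$.
Define the law $\sigma_k (x, \lambda, z) = \nu_k (x, \lambda) P^s (x, z)$, and let
\begin{align*}
\varepsilon_k^- &= \KL \big(\text{law of } (X_k, \Lambda_k, X_{k-s}) \text{ under } \QQ^{\tree_i} \,\big\|\, \sigma_k\big), \\
\varepsilon_k^+ &= \KL \big(\text{law of } (X_k, \Lambda_k', X_{k+s}) \text{ under } \QQ^{\tree_{i+1}} \,\big\|\, \sigma_k\big).
\end{align*}

Let $\calG_k$ be generated by the $X$-labels on $\tree_i (k)$.
The pair $(X_k, \Lambda_k)$ is $\calG_k$-measurable, so by convexity
\[
\varepsilon_k^- \le \E_{\QQ^{\tree_i}} \KL \big(\QQ^{\tree_i} (X_{k-s} \in \cdot \mid \calG_k) \,\big\|\, P^s (X_k, \cdot)\big).
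\]
By part 2 of Lemma~\ref{lem:tree}, which rests on reversibility, $P^s (X_k, \cdot) = \PP^{\tree_i} (X_{k-s} \in \cdot \mid \calG_k)$.
The $\sigma$-fields $\calG_k$ increase as $k$ decreases, and $X_{k-s}$ is $\calG_{k-s}$-measurable.
Thus~\eqref{eqn:chain-rule} and part 1 of Lemma~\ref{lem:tree} give $\sum_{k \in \Gamma} \varepsilon_k^- \le N_i a$.

Under $\QQ^{\tree_{i+1}}$ the spine has law $\QQ$.
Given the $\sigma$-field $\calF_k$ of the pairs on the spine up to time $k$, the side tree at $v_k$ is independent of the rest of the spine.
By convexity again
\[
\varepsilon_k^+ \le \E_\QQ \KL \big(\QQ (X_{k+s} \in \cdot \mid \calF_k) \,\big\|\, P^s (X_k, \cdot)\big).
\]
By~\eqref{eqn:bicausal}, $P^s (X_k, \cdot) = \PP (X_{k+s} \in \cdot \mid \calF_k)$.
Thus~\eqref{eqn:chain-rule} gives $\sum_{k \in \Gamma} \varepsilon_k^+ \le \KL (\QQ \| \PP) \le a$.

Let $\delta_k$ be the total variation distance between the laws of the two triples.
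By Pinsker's inequality, Cauchy--Schwarz and~\eqref{eqn:leaves},
\[
\sum_{k \in \Gamma} \delta_k
\le \sum_{k \in \Gamma} \left(\sqrt{\varepsilon_k^- / 2} + \sqrt{\varepsilon_k^+ / 2}\right)
\le \sqrt{2 J N_i a}
\le J \sqrt{2a / b}.
\]
By reversibility the columns of $P$ also have at most $D$ nonzero entries.
So in both triples $X_k$ has at most $D^s$ possible values given the third variable.
Lemma~\ref{lem:continuity} and $J s = t$ now give
\begin{equation}\label{eqn:reflection}
\sum_{k \in \Gamma} I_{i+1} (X_k ; \Lambda_k' \mid X_{k+s})
\ge \sum_{k \in \Gamma} I_i (X_k ; \Lambda_k \mid X_{k-s})
- 2 \sqrt{2a / b}\; t \log D - 2 J \log 2.
\end{equation}

\emph{Step 4: conclusion.}
Combining~\eqref{eqn:loss},~\eqref{eqn:gain} and~\eqref{eqn:reflection},
\[
L_{i+1} \ge L_i + m
- \left(\frac{1}{J} + 2 \sqrt{\frac{2a}{b}}\right) t \log D
- \big(2 J \log 2 + 2 J N_{i+1} a\big).
\]
We have $1/J \le \sqrt{a/b} \le 1 / (32K)$, so by~\eqref{eqn:t} the first error term is at most $m/4$.
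By~\eqref{eqn:leaves} we have $N_{i+1} a \le J^2 / 1024$.
So the second error term is at most $2J + J^3 / 512 \le J^3 / 4$, which is at most $m/4$ by~\eqref{eqn:J}.
Therefore $L_{i+1} \ge L_i + m/2$ for all $i < 4K$.
Together with~\eqref{eqn:start} this gives $L_{4K} \ge 2Km$, which contradicts~\eqref{eqn:capacity}.
\end{proof}
\end{theorem}

Both assumptions on $P$ matter.

\begin{example}
On $S = \{0,1\}^d$, delete the first bit and append a fair bit.
Here $D = 2$, $\pi$ is uniform and $\tau = d$.
Appending the same bit to both copies gives $T \le \tau$.
So Theorem~\ref{thm:main} fails without reversibility.
\end{example}

\begin{example}
On $n \ge 3$ states, jump to a uniform state with probability $1 / \log n$, and stay put otherwise.
This chain is reversible, $m = \log n$, and each row has entropy at most $1 + \log 2$.
Using the same jumps in both copies gives $\E [T] \le \log n$.
So $\log D$ cannot be replaced by the entropy of the rows.
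\end{example}

\section{Coupling on Expanders in Minimum Expected Time}\label{sec:expanders}

The lazy random walk on a graph stays put with probability $1/2$, and otherwise moves to a uniform neighbor.
Its eigenvalues are nonnegative, and its spectral gap is one minus the second largest of them.
A family of bounded degree expanders is a sequence of connected graphs whose sizes tend to infinity, whose degrees are at most a constant $\Delta$, and whose spectral gaps are at least a constant $\gamma > 0$.

\begin{theorem}\label{thm:ratio}\hfill
\begin{enumerate}
\item Let $P$ be as in Theorem~\ref{thm:main}. For every $y \in S$,
\[
\sum_{x \in S} \pi (x) W_{bc} (x,y) \ge \left(\frac{1}{3} - o(1)\right) \tau \log\log \tau,
\]
where $o(1)$ depends only on $\tau$ and vanishes as $\tau \to \infty$.
Under any bicausal coupling with $X_0 \sim \pi$ and $Y_0 = y$, the same lower bound holds for $T$ with probability $1 - o(1)$.

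\item For the lazy random walks on any family of bounded degree expanders, as the number $n$ of vertices tends to infinity,
\[
\frac{\|W_{bc}\|_\infty}{\|W\|_\infty} \ge
\left(\frac{\gamma}{3 \log (\Delta + 1)} - o(1)\right) \log\log\log n.
\]
\end{enumerate}
\begin{proof}
Take $K = \lfloor \frac{1}{3} \log\log \tau \rfloor$ in Theorem~\ref{thm:main}.
Since $\frac{1}{3} \log 16 < 0.93$, we have $\tau^{16^{-K}} \ge \exp \{(\log \tau)^{0.07}\}$, and the right side of~\eqref{eqn:main} tends to zero.
Bicausal couplings started at $(x,y)$, one for each $x$, combine into a bicausal coupling with $X_0 \sim \pi$ and $Y_0 = y$.
This proves part 1.

For part 2 take $D = \Delta + 1$.
We have $n^{-2} \le \pi (x) \le \Delta / n$, so $\tau \ge \log (n / \Delta) / \log (\Delta + 1)$.
The spectral bound $\|P^k (x, \cdot) - \pi\|_{TV} \le \frac{1}{2} \pi (x)^{-1/2} (1 - \gamma)^k$ gives
\[
\|W\|_\infty \le \sum_{k=0}^\infty \min \{1, n e^{-\gamma k}\} \le \frac{2 + \log n}{\gamma},
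\]
and it remains to apply part 1.
\end{proof}
\end{theorem}

Next we show that some expanders come close to this bound.
The graphs are replacement products~\citep{reingold2002} of the Cayley graph of a good linear code with a small expander, in the spirit of~\citet{alon2001}.
We include the standard basis among the generators, and the coupling makes use of it.

\begin{theorem}\label{thm:upper}
There is a family of $4$-regular expanders whose lazy random walks satisfy
\[
\|W_{bc}\|_\infty = O (\log n \cdot \log\log n).
\]
\begin{proof}
We begin with an inequality.
Let $M$ be a symmetric stochastic matrix with spectral gap at least $g' \in (0,1]$.
Let $U$ be a set that contains a fraction $\theta$ of the states, and let $1_U$ also denote the corresponding diagonal matrix.
For a function $f$ with mean $\bar f$, in $L^2$ of the uniform law, we have $\theta \bar f^2 \le 2 \|1_U f\|^2 + 2 \|f - \bar f\|^2$.
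Hence $\theta \|f\|^2 \le 2 \|1_U f\|^2 + 3 \|f - \bar f\|^2$, and so, as quadratic forms,
\begin{equation}\label{eqn:killing}
\mathrm{Id} - M + 1_U \succeq \frac{g' \theta}{3} \, \mathrm{Id}.
\end{equation}

There is a $g > 0$ such that, for arbitrarily large $r$, some $3$-regular graph on $\{1, \ldots, r\}$ has a lazy walk $A$ with spectral gap at least $g$~\citep{hoory2006}.
Let $d = \lfloor r/20 \rfloor$.
Choose nonzero vectors $c_1, \ldots, c_r \in \mathbb{F}_2^d$ such that $c_1, \ldots, c_d$ is the standard basis, and every nonzero $\phi \in \mathbb{F}_2^d$ satisfies $\langle \phi, c_v \rangle = 1$ for at least $r/8$ indices $v$.
To see that this is possible, draw $c_{d+1}, \ldots, c_r$ uniformly and independently.
By Hoeffding's inequality the last requirement fails with probability at most $2^d e^{-r/16} < 1$, and any zero vectors can then be replaced by $c_1$.

Our graph has vertex set $\{1, \ldots, r\} \times \mathbb{F}_2^d$, so $n = r 2^d$ and $r$ has order $\log n$.
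We join $(v,z)$ to $(v, z + c_v)$, and to $(v',z)$ for each of the three neighbors $v'$ of $v$.
With probability $3/4$ the lazy walk moves $v$ according to $A$, and with probability $1/4$ it adds $\xi c_v$ to $z$, where $\xi$ is a fair bit.
For $U \subseteq \{1, \ldots, r\}$ put
\[
R_U = \tfrac{3}{4} A + \tfrac{1}{4} (\mathrm{Id} - 1_U).
\]
This matrix is positive semidefinite, and~\eqref{eqn:killing} gives $\|R_U\| \le 1 - g |U| / (12 r)$.
On functions of the form $f (v) (-1)^{\langle \phi, z \rangle}$ the walk acts as $R_U$ with $U = \{v : \langle \phi, c_v \rangle = 1\}$.
For $\phi \neq 0$ this has norm at most $1 - g/96$, and $R_\emptyset$ has spectral gap at least $3g/4$.
So the graphs are expanders.

The coupling has two phases.
First we run the copies independently until their first coordinates agree.
The pair of first coordinates moves according to the positive semidefinite matrix $R_\emptyset \otimes R_\emptyset$.
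By~\eqref{eqn:killing}, its restriction to the pairs of distinct indices has norm at most $1 - g / (4r)$.
So this phase lasts more than $k$ steps with probability at most $r e^{-gk / (4r)}$.

In the second phase the copies are at $(v,z)$ and $(v,z')$.
They use the same type of move, the same step of $A$ and the same bit $\xi$, with one exception: if $v \le d$ and $z_v \neq z_v'$, they use opposite bits.
Such a step makes coordinate $v$ agree, and no step creates a new disagreement.
A given coordinate $j \le d$ still disagrees after $k$ steps with probability at most $\sqrt{r} \, \|R_{\{j\}}\|^k$.
So this phase lasts more than $k$ steps with probability at most $r^{3/2} e^{-gk / (12 r)}$.

The coupling is bicausal, and from any pair of states each phase has expected length $O (r \log r)$.
\end{proof}
\end{theorem}

Thus, among bounded degree expanders, the smallest possible order of $\|W_{bc}\|_\infty$ lies between $\log n \cdot \log\log\log n$ and $\log n \cdot \log\log n$.
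We expect the upper bound to be the truth, but we have not proved this.
The additional logarithm enters through the relation $J_{i+1} = J_i^2$, since Step 3 needs the number of blocks to be much larger than the number of leaves.

\section{Perfect Sampling and Concentration of Measure}\label{sec:consequences}

Let $f_1, f_2, \ldots$ be independent and identically distributed random maps of $S$, such that $f_1 (x)$ has law $P (x, \cdot)$ for every $x$.
Coupling from the past~\citep{propp1996} returns an exact sample from $\pi$ once $f_1 \circ \cdots \circ f_k$ is constant.
Let $T^*$ be the first such $k$.
For each $k$ this composition has the same law as $f_k \circ \cdots \circ f_1$.
Applying the latter maps to an independent $X_0 \sim \pi$ and to a fixed $Y_0$ defines a bicausal coupling with $\PP (T^* \le k) \le \PP (T \le k)$.
So under the assumptions of Theorem~\ref{thm:main}, the bound~\eqref{eqn:main} holds with $T^*$ in place of $T$.
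On bounded degree expanders $T^*$ therefore exceeds the mixing time by a factor of order at least $\log\log\log n$ with probability tending to one, whichever random maps are used.

The two transportation costs also appear in concentration inequalities.
Let $F : S^\ell \to \mathbb{R}$ change by at most one when a single coordinate is changed, and start the chain at a fixed state.
The martingale method gives
\[
\PP \big(|F (X_1, \ldots, X_\ell) - \E F (X_1, \ldots, X_\ell)| \ge u\big)
\le 2 \exp \left\{- \frac{2 u^2}{\ell \|W\|_\infty^2}\right\},
\]
see~\citet[Section 5]{moulos2020}, where it is also observed that one may use the larger constant $\|W_{bc}\|_\infty$, which comes from dynamic programming.
By Theorem~\ref{thm:ratio}, on every family of bounded degree expanders this substitution weakens the exponent by a factor of order at least $(\log\log\log n)^2$.

\end{document}
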